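# The Convergence Threshold of Projected Belief Propagation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sum-Product Belief Propagation (BP) is a standard tool for approximate inference on graphs [1], but its messages are costly to compute and transmit when the variables take many values. Several variants reduce this cost. Residual BP [2] gives priority to the messages that would change the most, and Stochastic BP [3] replaces messages with random samples. Projected BP, introduced by Bean [4], refreshes only some entries of each message. In its $\beta$-Projected form, it refreshes just enough entries to account for a fraction $1-\beta^2$ of the squared length of the full update.

The main Euclidean guarantee for this algorithm is [4, Theorem 1.4.10]. If Sum-Product shrinks the distance to a fixed point by a factor $\alpha<1$, then $\beta$-Projected BP converges exponentially provided that

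$$\beta<\frac{1-\alpha^2}{1+\alpha^2},\qquad\text{that is,}\qquad 1-\beta^2>\frac{4\alpha^2}{(1+\alpha^2)^2}. \tag{1}$$

We know of no wider range in the literature. Related greedy methods have been analyzed for positive definite linear systems [5] and for linear contractions in weighted $\ell_1$ norms [6], but those results use structure that is not available here.

In this paper, we show that the fraction that must be refreshed is exponentially small in $1/\alpha$. Let $\beta_*(\alpha)$ be the true threshold for local exponential convergence, for the same algorithm and under the same hypothesis on Sum-Product. We prove that

$$1-\beta_*(\alpha)^2=\Big(\frac{32e^{\gamma}}{\pi}+O(\sqrt\alpha)\Big)\,e^{-\pi/(2\alpha)}\qquad\text{as }\alpha\to0,$$

where $\gamma$ is Euler's constant. We also show that the range (1) can be enlarged for every $\alpha\in(0,1)$, and we find $\beta_*(\alpha)$ exactly for $\alpha\ge\sqrt{17}/5\approx0.825$. The matching counterexamples are factor graphs with strictly positive kernels.

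Our methods draw on several earlier ideas. Logarithmic losses in coordinate methods are familiar from Oswald's analysis of cyclic relaxation [7], where they come from triangular truncation [8]. The cosecant sum used below appears in Mathias's work on that operator [9]. Our central estimate is a relative of the square-variation form of the Rademacher–Menshov inequality [10]. Summing quadratic inequalities along a trajectory with a frequency weight is the method of integral quadratic constraints [11, 12]. One of our weights is built by the technique of Carneiro and Vaaler [13], who integrate extremal approximations of a one-parameter kernel.

Section 2 reviews the algorithm and defines the threshold. In Section 3, we prove convergence results for general iterative algorithms and apply them to Projected BP. Section 4 constructs factor graphs on which convergence fails. Section 5 combines these results into the main theorem, and Section 6 describes what remains open.

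## 2 Basics of Projected Belief Propagation

### 2.1 Algorithm Description

Consider a finite factor graph with variables of cardinality $D$ and strictly positive kernels. The state $x\in\mathbb R^n$ is the concatenation of all variable to function message estimates. One Sum-Product iteration $x\mapsto f(x)$ has two stages. First, each function node multiplies its kernel by the incoming messages from all neighbors but one, and marginalizes onto that neighbor. Second, each variable node multiplies the incoming messages from all neighbors but one, normalizes the product to sum to 1, and sends it to that neighbor. A fixed point $x^*$ has positive entries, so $f$ is smooth near $x^*$.

Projected BP replaces a subset of the entries of $x$ by the corresponding entries of $f(x)$, and leaves the others unchanged. We call $f(x)-x$ the *residual*. All vector norms below are Euclidean, and matrix norms are operator norms. There are two selection rules.

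- $\beta$-Projected BP chooses, in each message, a smallest subset such that the residual outside the subset has norm at most $\beta$ times the norm of that message's residual.
- $K$-Projected BP chooses, in each message, $K$ entries of largest absolute residual.

For $\beta\in[0,1)$, call $x_0,x_1,\dots$ a *$\beta$-trajectory* of $f$ if, for all $t$ and $i$,

$$x_{t+1}(i)\in\{x_t(i),\,f(x_t)(i)\},\qquad \|f(x_t)-x_{t+1}\|\le\beta\|f(x_t)-x_t\|. \tag{2}$$

Summing squares over messages shows that every run of $\beta$-Projected BP is a $\beta$-trajectory. So is every run of $K$-Projected BP, with $1-\beta^2=K/D$.

### 2.2 The Convergence Threshold

We use the Euclidean case of [4, Assumption 1.4.2], with $0<\alpha<1$.

**Assumption 2.1.** On some ball $\mathcal B(r,x^*)$ with $r>0$, we have $\|f(x)-x^*\|\le\alpha\|x-x^*\|$.

Call $\beta$ *safe* for $\alpha$ if the following holds for every factor graph and fixed point satisfying Assumption 2.1: there are $r'>0$, $C$ and $q<1$ such that every run of $\beta$-Projected BP started in $\mathcal B(r',x^*)$ obeys

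$$\|x_t-x^*\|\le Cq^t\|x_0-x^*\|. \tag{3}$$

Let $\beta_*(\alpha)$ be the infimum of the unsafe values, or 1 if there are none. It is convenient to write

$$\tau=\frac{\beta}{\sqrt{1-\beta^2}},\qquad N=\frac1{(1-\alpha)^2(1-\beta^2)},$$

and to let $\tau_*(\alpha)$ be the value of $\tau$ at $\beta_*(\alpha)$. In this notation, (1) reads $\tau<(1-\alpha^2)/(2\alpha)$.

For arbitrary maps satisfying Assumption 2.1, the range (1) cannot be enlarged. Indeed, let $f$ send $c(\pm1,1/\alpha)$ to $c(\mp1,\alpha)$ for $c>0$, and send all other points of the plane to 0. Refreshing only the first coordinate gives a 2-cycle with $\tau=(1-\alpha^2)/(2\alpha)$. To go further, we will use the smoothness of Sum-Product, which lets us compare any two states on a trajectory.

## 3 Conditions for Guaranteed Convergence

### 3.1 Reduction to an Energy Bound

Call a trajectory *terminated* if $x_{t+1}=f(x_t)$ for all large $t$. We say that $(\alpha,\beta)$ has *energy constant* $C$ if

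$$\sum_{t\ge0}\|x_t\|^2\le C\|x_0\|^2 \tag{4}$$

for every terminated $\beta$-trajectory of every $\alpha$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$, in every dimension $n$.

**Lemma 3.1.** *If $(\alpha',\beta)$ has an energy constant for some $\alpha'\in(\alpha,1)$, then $\beta$ is safe for $\alpha$.*

*Proof.* First let $f$ be globally $\alpha'$-Lipschitz with $f(0)=0$. Any initial segment of a trajectory can be continued with full updates, so (4) holds for all trajectories. It also holds for their tails. Thus $S_t=\sum_{k\ge t}\|x_k\|^2$ satisfies $S_t\le C(S_t-S_{t+1})$, which gives

$$\|x_t\|^2\le S_t\le C(1-1/C)^t\|x_0\|^2.$$

Now let $f$ be Sum-Product, and translate $x^*$ to 0. Assumption 2.1 gives $\|f'(0)\|\le\alpha$, so $f$ is $\alpha'$-Lipschitz on some ball $\mathcal B(r_1,0)$. Precomposing $f$ with the nearest-point projection onto this ball gives a globally $\alpha'$-Lipschitz map. Up to and including its first exit from the ball, a trajectory of $f$ is a trajectory of this map. If $\|x_0\|\le r_1/\sqrt C$, the bound above shows that there is no exit, and (3) follows. ■

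For the remaining lemmas of this section, fix an $\alpha$-Lipschitz map $f$ with $f(0)=0$ and a terminated $\beta$-trajectory. For a sequence $z=(z_t)_{t\in\mathbb Z}$ of vectors, write

$$\|z\|^2=\sum_t\|z_t\|^2,\qquad(\Delta z)_t=z_t-z_{t-1},\qquad I_k(z)=\sum_t\|z_t-z_{t-k}\|^2.$$

Set $x_t=0$ for $t<0$, and let $y_t=f(x_{t-1})$ for all $t\in\mathbb Z$. Both sequences are square summable, and

$$\|y\|\le\alpha\|x\|,\qquad I_k(y)\le\alpha^2I_k(x)\quad(k\ge1). \tag{5}$$

Let $\tilde y$ equal $y$, except that $\tilde y_0=x_0$. Put $s=\Delta x$ and $e=\tilde y-x$. For $t\ge1$, the vectors $s_t$ and $e_t$ are the refreshed and unrefreshed parts of the residual at $x_{t-1}$. That residual has norm at least $(1-\alpha)\|x_{t-1}\|$. Also, $e_t=0$ for $t\le0$. Hence (2) gives

$$e_t(i)s_t(i)=0,\qquad\|e\|\le\tau\|s\|,\qquad\|x\|^2\le N\|s\|^2. \tag{6}$$

To obtain an energy constant, it is therefore enough to bound $\|s\|$ by a multiple of $\|x_0\|$.

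### 3.2 Comparison with Other Refresh Schedules

The main idea is to keep $\tilde y$ fixed and consider all schedules by which it could have been sampled. Let $\mathcal H$ be the set of square summable sequences $z$ with $z_t(i)\in\{z_{t-1}(i),\tilde y_t(i)\}$ for all $t$ and $i$. Then $x\in\mathcal H$, and every $z\in\mathcal H$ satisfies

$$\|\Delta z\|^2=2\langle z,\Delta z\rangle=2\langle\tilde y,\Delta z\rangle. \tag{7}$$

Consequently $V=\sup_{z\in\mathcal H}\|\Delta z\|$ is finite. By (6), we have $\|x\|^2\le NV^2$.

**Lemma 3.2.** *Let $z\in\mathcal H$ and $k\ge1$. There is $z'\in\mathcal H$ with*

$$I_k(z)\le k\|\Delta z'\|^2\qquad\text{and}\qquad\|z'-z\|^2\le kV^2.$$

*In particular, $I_k(z)\le kV^2$. Moreover, $\|x_t\|\le V$ for every $t$.*

*Proof.* Partition $\mathbb Z$ into windows $(p_{j-1},p_j]$ of bounded length. Define $z'$ separately in each coordinate $i$ and each window. If $z(i)$ does not change in the window, let $z'(i)$ agree with it. Otherwise, let $z'(i)$ equal $z_{p_{j-1}}(i)$ before the last change of $z(i)$ in the window, and equal $z_{p_j}(i)$ from that change onward. At the time of that change, $\tilde y(i)$ equals $z_{p_j}(i)$. So $z'\in\mathcal H$, and

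$$\sum_j\|z_{p_j}-z_{p_{j-1}}\|^2=\|\Delta z'\|^2\le V^2. \tag{8}$$

Taking $z=x$ and a partition with the window $(-1,t]$ gives $\|x_t\|\le V$.

Now take $p_j=p+jk$. The left sides of (8) for $p=0,\dots,k-1$ sum to $I_k(z)$, so some offset gives the first inequality. For $t\in(p_{j-1},p_j]$, we have

$$\|z'_t-z_t\|^2\le\|z_t-z_{p_{j-1}}\|^2+\|z_{p_j}-z_t\|^2.$$

Fix $t-p_{j-1}$ and sum over $j$. By (8), applied to the partition refined at these points $t$, the sum is at most $V^2$. There are $k$ choices of $t-p_{j-1}$, which gives the second inequality. ■

A *multiplier* is a function

$$M(\omega)=\nu+\sum_{k\ge1}w_k(2-2\cos k\omega),\qquad\nu\ge0,\quad w_k\ge0,\quad\sum_kw_k<\infty.$$

By Parseval's identity, its quadratic form is

$$E_M(z)=\nu\|z\|^2+\sum_kw_kI_k(z)=\frac1{2\pi}\int_{-\pi}^{\pi}M(\omega)\|\hat z(\omega)\|^2\,d\omega.$$

Let $\sigma(\omega)=2|\sin(\omega/2)|$, which is the modulus of the symbol of $\Delta$.

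**Lemma 3.3.** *If $M$ and $M'$ are multipliers with $MM'\ge\sigma^2$, then every $z\in\mathcal H$ satisfies*

$$\|\Delta z\|^2\le2\alpha\sqrt{E_M(x)E_{M'}(z)}+2\|x_0\|^2.$$

*Proof.* Since $z$ is square summable and $\tilde y_t=0$ for $t<0$, we have $z_t=0$ for $t<0$ and $z_0(i)\in\{0,x_0(i)\}$. So (7) gives $\|\Delta z\|^2\le2\langle y,\Delta z\rangle+2\|x_0\|^2$. By Parseval and Cauchy–Schwarz, $\langle y,\Delta z\rangle^2\le E_M(y)E_{M'}(z)$. Finally, (5) gives $E_M(y)\le\alpha^2E_M(x)$. ■

### 3.3 An Explicit Guarantee

**Claim 3.4.** *For $\nu>0$, the functions $P_\nu=\sqrt{\sigma^2+\nu^2}$ and $Q_\nu=\sigma^2/P_\nu$ are multipliers. For $z\in\mathcal H$,*

$$E_{Q_\nu}(z)\le A_\nu V^2,\qquad\text{where }A_\nu=\frac1\pi\ln\Big(\frac8\nu+\frac\nu2\Big).$$

*Proof.* The function $P_\nu$ is a positive multiple of $(1-q\cos\omega)^{1/2}$, where $q=2/(2+\nu^2)$. Powers of $\cos\omega$ have nonnegative Fourier coefficients. By the binomial series, the nonconstant Fourier coefficients of $P_\nu$ are therefore nonpositive, and those of $1/P_\nu$ are nonnegative. Hence $P_\nu$ and $Q_\nu=P_\nu-\nu^2/P_\nu$ are multipliers, with $Q_\nu(0)=0$.

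Let $w_k$ be the weights of $Q_\nu$. Lemma 3.2 gives $E_{Q_\nu}(z)\le V^2\sum_kkw_k$. The Fejér kernel $(2-2\cos k\omega)/\sigma^2$ has mean $k$, so

$$\sum_kkw_k=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{P_\nu}=\frac1\pi\int_0^{\pi/2}\frac{d\phi}{\sqrt{\sin^2\phi+\nu^2/4}}.$$

Split the numerator as $\cos\phi+(1-\cos\phi)$. The first part integrates to $\operatorname{arsinh}(2/\nu)\le\ln(4/\nu+\nu/4)$. The second contributes at most $\int_0^{\pi/2}\tan(\phi/2)\,d\phi=\ln2$. ■

**Lemma 3.5.** *Let $\Gamma=\frac2\pi\ln(36N)$. If $\alpha\Gamma<1$, then $V^2\le B\|x_0\|^2$, where $B=2/(1-\alpha\Gamma)$.*

*Proof.* Since $P_\nu\le Q_\nu+\nu$, we have $E_{P_\nu}(x)\le(A_\nu+\nu N)V^2$. Apply Lemma 3.3 with $M=P_\nu$ and $M'=Q_\nu$, and take the supremum over $z$. This gives

$$V^2\le2\alpha\sqrt{A_\nu(A_\nu+\nu N)}\,V^2+2\|x_0\|^2\le\alpha(2A_\nu+\nu N)V^2+2\|x_0\|^2.$$

Choose $\nu=2/(\pi N)$. Since $N\ge1$, we have $2A_\nu+\nu N\le\frac2\pi\ln\big(e(4\pi+1/\pi)N\big)\le\Gamma$. ■

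We can now apply these estimates to Projected BP.

**Theorem 3.6.** *Assume that:*

- *Sum-Product is $\alpha$-Lipschitz on a ball $\mathcal B(r,x^*)$ around a fixed point.*
- *The parameter $\beta$ satisfies $1-\beta^2>36(1-\alpha)^{-2}e^{-\pi/(2\alpha)}$.*

*Let $B$ be as in Lemma 3.5, and let $T=\lceil4B^2N\rceil$. Then every run of $\beta$-Projected BP started in $\mathcal B(r/\sqrt B,x^*)$ satisfies*

$$\|x_t-x^*\|\le\sqrt B\,2^{-\lfloor t/T\rfloor}\|x_0-x^*\|.$$

*The same holds for $K$-Projected BP, with $K/D$ in place of $1-\beta^2$. If the first condition is weakened to Assumption 2.1, the conclusion holds with a slightly larger $\alpha$ and a sufficiently small $r$.*

*Proof.* The second condition is equivalent to $\alpha\Gamma<1$. For a globally $\alpha$-Lipschitz map fixing 0, Lemmas 3.2 and 3.5 give

$$\sup_t\|x_t\|^2\le B\|x_0\|^2,\qquad\sum_t\|x_t\|^2\le BN\|x_0\|^2.$$

As in Lemma 3.1, these bounds extend to all trajectories and their tails. Some $t<T$ has $\|x_t\|^2\le BN\|x_0\|^2/T$, and then $\|x_T\|^2\le B\|x_t\|^2\le\|x_0\|^2/4$. Iterating gives the stated bound. The passage to a ball, and to Assumption 2.1, is the same as in Lemma 3.1. ■

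### 3.4 The Sharp Constant for Small $\alpha$

For an integer $L\ge2$, define

$$\omega_j=\frac{(2j+1)\pi}{L}\quad(0\le j<L),\qquad h_L=\frac1L\sum_{j=0}^{L-1}\frac1{\sin(\omega_j/2)}.$$

The function $\csc u-1/u-1/(\pi-u)$ is smooth on $[0,\pi]$ and has integral $2\ln(2/\pi)$. Also, $\sum_{j<L}(2j+1)^{-1}=\frac12(\ln4L+\gamma)+O(1/L)$. It follows that

$$h_L=\frac2\pi\ln\frac{8e^\gamma L}{\pi}+O(1/L). \tag{9}$$

The $\omega_j$ are the frequencies of a square wave of period $2L$. We need a multiplier that loses nothing on this wave.

**Claim 3.7.** *There is a multiplier $M_L\ge\sigma$, with $w_k=0$ for $k\ge L$, such that*

$$\nu\le\frac2L,\qquad w_k\le\frac1{\pi(k^2-1/4)},\qquad\frac{\nu L}4+\sum_kkw_k=\frac{h_L}2.$$

*Proof.* For $a>0$, put $v=2\sinh(a/2)$, so that $\sigma^2+v^2=2\cosh a-2\cos\omega$. Define

$$G_a(\omega)=\frac{\cosh La-\cos L\omega}{(1+\cosh La)(\sigma^2+v^2)}=\sum_{|k|<L}\frac{\sinh((L-|k|)a)}{2\sinh a\,(1+\cosh La)}\,e^{\mathrm ik\omega}.$$

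The second equality is checked by multiplying by $2\cosh a-2\cos\omega$. We have $G_a\le1/(\sigma^2+v^2)$, with equality at each $\omega_j$. Therefore

$$M_L=\frac2\pi\int_0^\infty(1-v^2G_a)\,dv\ \ge\ \frac2\pi\int_0^\infty\frac{\sigma^2\,dv}{\sigma^2+v^2}=\sigma,$$

again with equality at each $\omega_j$.

At $\omega=0$, the integrand is $\operatorname{sech}^2(La/2)$. For $1\le k<L$, the $k$th coefficient of $G_a$ lies between 0 and $e^{-ka}/(2\sinh a)$. Since $dv=\cosh(a/2)\,da$, we obtain

$$0\le\nu\le\frac2\pi\int_0^\infty\operatorname{sech}(La/2)\,da=\frac2L,\qquad0\le w_k\le\frac2\pi\int_0^\infty e^{-ka}\sinh(a/2)\,da=\frac1{\pi(k^2-1/4)}.$$

For $1\le k\le L$, the Fejér kernel $(2-2\cos k\omega)/\sigma^2$ has degree less than $L$, so its average over the $\omega_j$ is $k$. The case $k=L$ shows that $1/\sigma^2$ has average $L/4$. Averaging the identity $M_L(\omega_j)/\sigma(\omega_j)^2=1/\sigma(\omega_j)$ gives the last assertion. ■

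The constant term of $M_L$ requires control of $\|z\|$, which we have only when $z$ is close to $x$. The next proof finds a scale at which it is enough to consider such $z$.

**Lemma 3.8.** *There are absolute constants $c>0$ and $L_0$ with the following property. If $L\ge L_0$, $N\le L/4$ and $\alpha\big(h_L+c/\sqrt{\ln L}\big)<1$, then $V\le(\ln L)\|x_0\|$. In particular, $(\alpha,\beta)$ has an energy constant.*

*Proof.* Write $\Lambda=\ln L$ and $E=E_{M_L}$. All implied constants are absolute and independent of $c$. Suppose the conclusion fails, and rescale so that $V=1$ and $\|x_0\|<1/\Lambda$. Define

$$d(\rho)=1-\sup\{\|\Delta z\|^2:z\in\mathcal H,\ \|z-x\|\le\rho\}.$$

This function is nonincreasing and takes values in $[0,1]$.

Let $1\le\rho\le\sqrt L$, and let $z\in\mathcal H$ satisfy $\|z-x\|\le\rho$. Since $\|x\|^2\le L/4$, we have $\|z\|^2\le L/4+2\rho\sqrt L$. Lemma 3.2 gives $I_k(z)\le k$ for all $k$. For $k\le\rho^2$, the sequence $z'$ in that lemma is within $2\rho$ of $x$, so $I_k(z)\le k(1-d(2\rho))$. Claim 3.7 now yields

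$$\begin{aligned}E(z)&\le\frac{h_L}2\big(1-d(2\rho)\big)+d(2\rho)\Big(\frac{\nu L}4+\sum_{k>\rho^2}kw_k\Big)+\frac{4\rho}{\sqrt L}\\&\le\frac{h_L}2\big(1-d(2\rho)\big)+d(2\rho)\Big(\frac1\pi\ln\frac L{\rho^2}+O(1)\Big)+\frac{4\rho}{\sqrt L}.\end{aligned} \tag{10}$$

We first show that $d_0=d(2L^{1/4})$ is small. Taking $z=x$ and $\rho=L^{1/4}$ in (10) gives

$$E(x)\le\frac\Lambda\pi\Big(1-\frac{d_0}2\Big)+O(1).$$

Apply Lemma 3.3 with $M=M_L+1/L$ and $M'=Q_{1/L}$. This is allowed because $M\ge\sigma+1/L\ge P_{1/L}$. We have $E_M(x)\le E(x)+1/4$, and Claim 3.4 gives $E_{M'}(z)\le\Lambda/\pi+O(1)$ for all $z\in\mathcal H$. By (9), $\alpha<1/h_L\le\pi/(2\Lambda)$ for large $L$. Taking the supremum over $\mathcal H$ and squaring, we find

$$(1-2\Lambda^{-2})^2\le1-d_0/2+O(1/\Lambda).$$

Thus $d_0=O(1/\Lambda)$.

Next we choose a scale at which $d$ is nearly constant. Let $m=\lceil\sqrt\Lambda\rceil$, and consider the radii $\rho=2^{-j}\sqrt L$ for $m<j\le2m$. For large $L$, all of them exceed $2L^{1/4}$. The differences $d(\rho)-d(2\rho)$ telescope to at most $d_0$, so one of these radii satisfies

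$$d(\rho)-d(2\rho)=O(\Lambda^{-3/2}).$$

For this radius we also have $d(2\rho)=O(1/\Lambda)$, $\ln(L/\rho^2)=O(\sqrt\Lambda)$ and $\rho/\sqrt L=O(\Lambda^{-1/2})$. So (10) becomes

$$E(z)\le\frac{h_L}2\big(1-d(\rho)\big)+O(\Lambda^{-1/2})$$

for every $z\in\mathcal H$ within $\rho$ of $x$, including $x$ itself.

Finally, apply Lemma 3.3 with $M=M'=M_L$, and take the supremum over these $z$. We get

$$1-d(\rho)\le\alpha\Big(h_L\big(1-d(\rho)\big)+O(\Lambda^{-1/2})\Big)+2\Lambda^{-2}.$$

Since $d(\rho)\le1/2$ for large $L$ and $h_L=O(\Lambda)$, this implies $1\le\alpha\big(h_L+O(\Lambda^{-1/2})\big)$. For $c$ large enough, this contradicts the hypothesis. ■

### 3.5 Guarantees for Larger $\alpha$

For larger $\alpha$, we use (6) together with two consequences of the Lipschitz property:

$$\|\tilde y\|^2\le\alpha^2\|x\|^2+\|x_0\|^2,\qquad\|\Delta\tilde y\|^2\le\alpha^2\|s\|^2+5\|x_0\|^2. \tag{11}$$

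In the second inequality, the times $t=0$ and $t=1$ contribute at most $\|x_0\|^2$ and $4\|x_0\|^2$, respectively.

**Lemma 3.9.** *If $4\alpha^2\tau^2<(1-\alpha^2)^2+\frac12(1-\alpha)^4$, then $(\alpha,\beta)$ has an energy constant.*

*Proof.* Put $\eta=1-\alpha^2$ and $g=e+\eta(x-s/2)$. Using $\langle e,s\rangle=0$ and $\langle x,s\rangle=\|s\|^2/2$, we compute

$$\|g\|^2=\eta\big(\|\tilde y\|^2-\alpha^2\|x\|^2\big)+\alpha^2\|e\|^2-\frac{\eta^2}4\|s\|^2\le\|x_0\|^2+\kappa\|s\|^2,$$

where $\kappa=\max(0,\alpha^2\tau^2-\eta^2/4)$. By hypothesis, $\kappa<(1-\alpha)^4/8$.

Fix a coordinate and a time with $s_t\ne0$. Then $e_t=0$ and $(\Delta\tilde y)_t=s_t-e_{t-1}$. If $e_{t-1}\ne0$, then $s_{t-1}=0$, and so $e_{t-1}=g_{t-1}-g_t+\eta s_t/2$. In either case,

$$(1-\eta/2)|s_t|\le|(\Delta\tilde y)_t|+|g_t-g_{t-1}|\,\mathbf 1\{e_{t-1}\ne0=e_t\}.$$

The pairs $\{t-1,t\}$ selected by the indicator are disjoint. Taking norms over all times and coordinates therefore gives $(1-\eta/2)\|s\|\le\|\Delta\tilde y\|+\sqrt2\|g\|$. Since $1-\eta/2-\alpha=(1-\alpha)^2/2$, it follows from (11) that

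$$\Big(\tfrac12(1-\alpha)^2-\sqrt{2\kappa}\Big)\|s\|\le(\sqrt5+\sqrt2)\|x_0\|.$$

The coefficient on the left is positive. ■

**Lemma 3.10.** *Let $\alpha\ge\sqrt{17}/5$ and $\theta=\frac12\big(1-\sqrt{2\alpha^2-1}\big)$. If $\tau<\theta$, then $(\alpha,\beta)$ has an energy constant.*

*Proof.* We have $0<\theta\le1/5$ and $1-\alpha^2=2\theta(1-\theta)$. We will show that

$$W=\theta\big(\|\tilde y\|^2-\alpha^2\|x\|^2\big)+\frac\theta2\big(\|\Delta\tilde y\|^2-\alpha^2\|s\|^2\big)+(1-2\theta)\big(\|e\|^2-\theta^2\|s\|^2\big)\ge0.$$

By (6) and (11), this gives $(1-2\theta)(\theta^2-\tau^2)\|s\|^2\le\frac72\theta\|x_0\|^2$, which is sufficient.

Since $W$ is a sum over coordinates, we may assume that all sequences are scalar. Write $e=\theta u$. Expanding, and using $u_ts_t=0$, we find

$$W/\theta^2=\sum_t\big[2(1-\theta)x_t^2+2x_tu_t+u_t^2+\theta s_t^2-s_tu_{t-1}-\theta u_tu_{t-1}\big].$$

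Add the telescoping sum $(1-2\theta)\sum_t(x_t^2-x_{t-1}^2)=0$, and cut the time axis just before each $t$ with $u_t=0$. The resulting blocks are finite, because $u$ has finite support. On a block of length $\ell$, the sequence $x$ has a constant value $X$. Relabel the values of $u$ on the block as $u_0=0,u_1,\dots,u_{\ell-1}$, and let $S$ be the jump of $x$ into the next block. Then $W/\theta^2$ is the sum, over all blocks, of

$$R_\ell=2\ell(1-\theta)X^2+2(1-2\theta)XS+(1-\theta)S^2-Su_{\ell-1}+\sum_{i=1}^{\ell-1}(2Xu_i+u_i^2)-\theta\sum_{i=1}^{\ell-2}u_iu_{i+1}.$$

We check that each $R_\ell$ is nonnegative. For $\ell=1$, this follows from $(1-2\theta)^2\le2(1-\theta)^2$. For $\ell=2$, with $b=u_1$, we have

$$R_2(X,S,b)=(3-4\theta)(X+S/2)^2+(b+X-S/2)^2\ge\tfrac23(b+2X)^2,$$

by Cauchy–Schwarz and $3-4\theta\ge2$.

For $\ell\ge3$, put $b=u_{\ell-1}$ and $w=u_{\ell-2}$. Then

$$R_\ell=R_2(X,S,b)-\theta wb+\sum_{i=1}^{\ell-2}\big[2(1-\theta)X^2+2Xu_i+u_i^2\big]-\theta\sum_{i=1}^{\ell-3}u_iu_{i+1}.$$

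Completing the square in $b+2X$ gives $R_2-\theta wb\ge2\theta Xw-\frac38\theta^2w^2$. We also have $u_iu_{i+1}\le u_i^2+u_{i+1}^2/4$. Hence

$$\begin{aligned}R_\ell\ge{}&2(1-\theta)X^2+2(1+\theta)Xw+\big(1-\tfrac\theta4-\tfrac38\theta^2\big)w^2\\&+\sum_{i=1}^{\ell-3}\Big[2(1-\theta)X^2+2Xu_i+\big(1-\tfrac54\theta\big)u_i^2\Big].\end{aligned}$$

For $\theta\le1/5$, the first form has determinant at least $1.6\cdot0.935-1.44>0$. Each remaining form has determinant at least $1.6\cdot0.75-1>0$. So $R_\ell\ge0$. ■

## 4 Factor Graphs on Which Convergence Fails

### 4.1 Realizing a Prescribed Linearization

A counterexample among general contractions would not determine the threshold for BP. We therefore show first that the linear maps we need occur as derivatives of Sum-Product. Identify the alphabet with $\mathbb Z_D$, and let $\mathbf u$ be the uniform probability vector.

**Lemma 4.1.** *Let $J$ be a real circulant $D\times D$ matrix with $J\mathbf u=0$ and $\|J\|<1$. There is a factor graph with strictly positive kernels, whose edges are divided into forward and backward edges, such that:*

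- *The uniform messages form a fixed point $x^*$, and $\|f'(x^*)\|=\|J\|$.*
- *If all forward estimates equal a positive vector $p$ and all backward estimates equal $\mathbf u$, then $f$ gives a state of the same form, with a vector $\varphi(p)$ in place of $p$.*
- *The map $\varphi$ is smooth, commutes with cyclic shifts, and has $\varphi'(\mathbf u)=J$.*

*Proof.* For $a$ uniform in $\mathbb Z_D^m$, let $S(a)=\sqrt{D/m}\sum_{j}(\mathbf 1_{a_j}-\mathbf u)$, where $\mathbf 1_i$ is the $i$th unit vector. This random vector is centered and has identity covariance on $\mathbf u^\perp$. Let $\mathcal C_m$ be the set of operators $\mathbb E[S(b)S(a)^T]$ on $\mathbf u^\perp$, taken over all couplings of two uniform elements $a,b\in\mathbb Z_D^m$. This set is convex.

Every operator $R$ on $\mathbf u^\perp$ with $\|R\|\le1$ equals $\mathbb E[Z'Z^T]$ for some pair of standard Gaussian vectors $Z,Z'$. By the central limit theorem, Skorokhod's representation, and equality of second moments, $S(a)$ can be coupled to a standard Gaussian with mean square error tending to 0 as $m\to\infty$. Generating $a$ from $Z$ and $b$ from $Z'$ through this coupling shows that the distance from $R$ to $\mathcal C_m$ tends to 0.

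Choose $\lambda\in(\|J\|,1)$ and a simplex in the unit ball of operators that contains $J/\lambda$ in its interior. Approximating its vertices shows that $J/\lambda\in\mathcal C_m$ for some $m$. Mix the corresponding coupling with the independent coupling, with weights $\lambda$ and $1-\lambda$. Then average over permutations of the $a_j$, permutations of the $b_j$, and simultaneous cyclic shifts of all labels. The result is a strictly positive distribution $\psi(a,b)$ under which $a$ and $b$ are each uniform, and

$$\Pr(b_k=i,\ a_j=i')=\frac1{D^2}+\frac{J(i,i')}{Dm}\qquad\text{for all }j,k. \tag{12}$$

Take variables $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_m)$, and two function nodes with kernels $\psi(X,Y)$ and $\psi(Y,X)$. Call an edge forward if its variable is in the first argument of its kernel, and backward otherwise. Every variable has degree two, so it normalizes the message from one function node and passes it to the other.

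Suppose a function node receives $\mathbf u+p_j$ on its forward edges and $\mathbf u+q_j$ on its backward edges. Its output toward $b_k$ is proportional to

$$\mathbb E_\psi\Big[\mathbf 1_{b_k}\prod_j\big(1+Dp_j(a_j)\big)\prod_{j\ne k}\big(1+Dq_j(b_j)\big)\Big].$$

By (12) and the independence of the $b_j$, the normalized output is $\mathbf u+\frac1m\sum_jJp_j$ to first order. It enters the other function node on a forward edge. In the same way, the normalized output toward $a_k$ is $\mathbf u+\frac1m\sum_jJ^Tq_j$ to first order, and it enters the other node on a backward edge. Up to a permutation of its outputs, $f'(x^*)$ is thus block diagonal, and each block is $J$ or $J^T$ tensored with an averaging projection. Its norm is $\|J\|$.

If all $q_j$ vanish, the output toward $a_k$ is exactly uniform, because $a$ is uniform under $\psi$. The remaining assertions follow from the symmetries of $\psi$. ■

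### 4.2 A Traveling Square Wave

Let $D=2L$ with $L\ge2$. Let $\xi\in\mathbb R^{\mathbb Z_D}$ equal $1$ on $\{1,\dots,L\}$ and $-1$ elsewhere.

**Lemma 4.2.** *Assume that:*

- *The matrix $J$ is real and circulant, with $J\mathbf u=0$ and $\|J\|<\alpha$.*
- *The vector $\zeta=J\xi$ has $\zeta(0)=1$, $\zeta(L)=-1$, and $|\zeta(i)|<1$ for all other $i$.*

*Then $1-\beta_*(\alpha)^2\ge\delta$, where $\delta=8/\|\zeta-\xi\|^2$. Moreover, on some graph with alphabet size $2L$ satisfying Assumption 2.1, the bound (3) fails for $K$-Projected BP with $K=2$.*

*Proof.* The graph of Lemma 4.1 satisfies Assumption 2.1, since $\|f'(x^*)\|<\alpha$. The vector $\zeta-\xi$ has magnitude 2 at the entries $0$ and $L$, and smaller magnitude elsewhere. These two entries carry a fraction $\delta$ of its squared norm. If $1-\beta^2$ is slightly less than $\delta$, they form the only set of at most two entries that meets the $\beta$ constraint. Both selection rules then choose $\{0,L\}$, and they continue to do so under small perturbations of the residual. Refreshing these entries turns $\xi$ into its shift $\xi(\cdot+1)$.

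Start with forward estimates $\mathbf u+\varepsilon\xi$ and uniform backward estimates. By induction, for each fixed $t$, the forward estimates at time $t$ are $\mathbf u+\varepsilon\xi(\cdot+t)+o(\varepsilon)$. The backward estimates remain uniform. Therefore $\|x_t-x^*\|/\|x_0-x^*\|\to1$ as $\varepsilon\to0$, which contradicts (3) once $Cq^t<1$. ■

A small change of the kernel turns this wave into an exact periodic orbit. Replacing $\psi$ by $\lambda\psi+(1-\lambda)D^{-2m}$, with $\lambda$ near 1, preserves positivity and Assumption 2.1. It replaces $\varphi$ by $\varphi_\lambda=\mathbf u+\lambda(\varphi-\mathbf u)$. For $p=\mathbf u+\varepsilon\xi$, the equation

$$\varphi_\lambda(p)(0)\,p(0)=\varphi_\lambda(p)(L)\,p(L)$$

is linear in $\lambda$ and has a solution $\lambda=1+O(\varepsilon)$. Since $\varphi_\lambda$ is unaffected by rescaling its argument, one iteration sends a suitable multiple $(1+O(\varepsilon^2))p$ exactly to its shift. This run never converges.

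## 5 The Threshold in the Euclidean Norm

We now combine the guarantees of Section 3 with the examples of Section 4.

**Theorem 5.1.** *The threshold of $\beta$-Projected BP under Assumption 2.1 has the following properties.*

1. *As $\alpha\to0$,*
$$1-\beta_*(\alpha)^2=\Big(\frac{32e^\gamma}\pi+O(\sqrt\alpha)\Big)e^{-\pi/(2\alpha)}.$$

2. *For $\sqrt{17}/5\le\alpha<1$,*
$$\frac{\beta_*(\alpha)}{\sqrt{1-\beta_*(\alpha)^2}}=\frac{1-\sqrt{2\alpha^2-1}}2.$$

3. *For every $\alpha\in(0,1)$,*
$$1-\beta_*(\alpha)^2\le\min\Big\{\frac{36\,e^{-\pi/(2\alpha)}}{(1-\alpha)^2},\ \frac{4\alpha^2}{(1+\alpha^2)^2+\frac12(1-\alpha)^4}\Big\}.$$
*In particular, $\beta_*(\alpha)>(1-\alpha^2)/(1+\alpha^2)$.*

*Proof.* The sufficient conditions of Section 3, taken with strict inequalities in $\beta$, persist when $\alpha$ is increased slightly. By Lemma 3.1, each of them implies that $\beta$ is safe. Part 3 thus follows from Lemmas 3.5 and 3.9.

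For part 2, Lemma 3.10 gives $\tau_*\ge\theta$, with $\theta$ as defined there. For the reverse inequality, take $L=2$ and $\theta<\theta'<1/2$. List the entries in the order $0,1,2,3$, so that $\xi=(-1,1,1,-1)$, and put

$$\zeta=(1,\ 1-2\theta',\ -1,\ -1+2\theta').$$

Both vectors lie in the plane $\{v:v(i+2)=-v(i)\}$, on which the cyclic shift acts as a quarter turn. Let $J$ be the scaled rotation of this plane that sends $\xi$ to $\zeta$, extended by 0 on the orthogonal complement. It commutes with the shift, so it is circulant. Also, $J\mathbf u=0$ and

$$\|J\|^2=\|\zeta\|^2/\|\xi\|^2=1-2\theta'+2\theta'^2<\alpha^2.$$

Lemma 4.2 applies with $\delta=1/(1+\theta'^2)$, and gives $\tau_*\le\theta'$. Now let $\theta'$ decrease to $\theta$.

For part 1, put $L_\alpha=\frac{\pi}{8e^\gamma}e^{\pi/(2\alpha)}$. Equation (9) becomes

$$h_L=\frac1\alpha+\frac2\pi\ln\frac L{L_\alpha}+O(1/L).$$

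First take $L=\lfloor(1-c'\sqrt\alpha)L_\alpha\rfloor$, where $c'$ is a sufficiently large absolute constant. For small $\alpha$, we have $\ln L\ge1/\alpha$, and hence $h_L+c/\sqrt{\ln L}<1/\alpha$. By Lemma 3.8, every $\beta$ with $N<L/4$ is safe. Therefore

$$1-\beta_*^2\le\frac4{(1-\alpha)^2L}=\frac{4+O(\sqrt\alpha)}{L_\alpha}.$$

For the reverse inequality, take $L=\lceil(1+\alpha)L_\alpha\rceil$, so that $h_L>1/\alpha$ for small $\alpha$. Summing a geometric series gives the Fourier expansion

$$\xi(k)=\sum_{j=0}^{L-1}c_je^{\mathrm i\omega_jk},\qquad|c_j|=\frac1{L\sin(\omega_j/2)}.$$

Let $J$ be the circulant matrix with eigenvalue $|c_j|/(h_Lc_j)$ at frequency $\omega_j$, and eigenvalue 0 at all other frequencies. It is real because $c_{L-1-j}=\overline{c_j}$. It satisfies $J\mathbf u=0$ and $\|J\|=1/h_L<\alpha$. Furthermore,

$$\zeta(k)=(J\xi)(k)=\frac1{h_L}\sum_j|c_j|\cos(\omega_jk),\qquad\sum_j|c_j|=h_L.$$

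Thus $\zeta(0)=1$ and $\zeta(L)=-1$. For all other $k$, we have $|\zeta(k)|<1$, because $|\cos(\pi k/L)|<1$. Since $\|\zeta-\xi\|^2\le2L(1+\alpha)^2$, Lemma 4.2 gives

$$1-\beta_*^2\ge\frac4{(1+\alpha)^2L}=\frac{4-O(\alpha)}{L_\alpha}.$$

Finally, $4/L_\alpha=(32e^\gamma/\pi)\,e^{-\pi/(2\alpha)}$. ■

The sharp constant is $32e^\gamma/\pi\approx18.14$, so the explicit condition of Theorem 3.6 is asymptotically within a factor of two of the threshold. The table compares that condition with (1). Each entry is the value, rounded, that $1-\beta^2$ must exceed.

| $\alpha$ | Condition (1) | Theorem 3.6 |
|---|---|---|
| 0.20 | 0.148 | 0.022 |
| 0.15 | 0.086 | $1.4\times10^{-3}$ |
| 0.10 | 0.039 | $6.7\times10^{-6}$ |
| 0.05 | 0.010 | $9.1\times10^{-13}$ |

The gain is similar for $K$-Projected BP. With $D=4096$ and $K=1$, as in the Potts experiments of [4], condition (1) requires $\alpha<0.0079$, while Theorem 3.6 allows $\alpha\le0.128$. In general, the permitted contraction factor grows from order $\sqrt{K/D}$ to $(\pi/2+o(1))/\ln(D/K)$ as $D/K\to\infty$. Lemma 4.2, with the matrix used in part 1, shows that the constant $\pi/2$ cannot be increased, already for $K=2$.

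## 6 Conclusion

We have found the convergence threshold of $\beta$-Projected BP asymptotically for small $\alpha$, including its leading constant, and exactly for $\alpha\ge\sqrt{17}/5$. The range of $\beta$ given in [4] is enlarged for every $\alpha$, with no change to the algorithm. The gain is exponential for small $\alpha$, while for $\alpha$ near 1 our formula shows that the earlier range was already close to optimal. In the enlarged range, we prove exponential convergence from a smaller ball, and we do not claim that the error decreases at every step.

Two questions remain open. The first is the exact threshold for intermediate $\alpha$, where square waves of different periods compete. The second concerns graph structure. Our guarantees hold for all factor graphs, but our counterexamples use function nodes of large degree, so pairwise models may tolerate even sparser updates.
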